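\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\wg}{w_{\rm gc}}
\newcommand{\wf}{w_{\rm fc}}
\begin{document}
\title{How Giant Component and Finite Clusters Share the $\delta$-Peaks of Erd\H{o}s--R\'enyi Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider symmetric random matrices on Erd\H{o}s--R\'enyi graphs of mean degree $c>1$, with zero diagonal and i.i.d.\ non-zero real edge weights. We prove that the giant component carries less than one third of any $\delta$-peak of the limiting spectral density away from zero, and less than $41\%$ of the peak at zero. Up to an explicit normalization and a logarithmic factor, the weight of a peak on the giant component is the square of its weight on the finite clusters. The constants do not depend on $c$, on the peak, or on the law of the edge weights.
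\end{abstract}

\section{Introduction}

A good deal is known about the $\delta$-peaks in the spectrum of a sparse Erd\H{o}s--R\'enyi graph. They sit at the eigenvalues of finite trees \cite{BG01}, which are the totally real algebraic integers \cite{Sa15}. The weight of the peak at zero is explicit \cite{BLS11}, and every peak has a geometric description \cite{Sa20}. Above the percolation threshold the peaks do not exhaust the spectrum \cite{BSV17}, and each of them receives weight both from the finite clusters and from the giant component \cite{BG01}. K\"uhn \cite{Ku16} showed how to separate these two contributions numerically. At mean degree $2$ he found that about a tenth of the states on the giant component are localized, and that only a few of its peaks are heavy enough to be seen.

This raises a question which does not seem to have been asked: \emph{how large a share of a given peak can the giant component hold?} The giant component may contain almost all the vertices, so its size gives no reason to expect a bound.

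This note answers the question for every mean degree $c>1$ and every law of i.i.d.\ non-zero real edge weights. Let $w=\wg+\wf$ be the weight of a peak, split into its giant component and finite cluster parts, and let $p$ be the fraction of vertices in the giant component. We show in Theorem~\ref{th:share} that the finite clusters always hold the majority. The share $\wg/w$ is less than $p$ for every peak, and less than $1/3$ for every peak away from zero. Its supremum over all peaks and all $c$ is set by the peak at zero. We prove that this supremum lies between $0.373$ and $0.41$; numerically it is $0.374$. Theorem~\ref{th:square} gives the square law
\[
\tfrac13\,(c\wf)^2\ \le\ \frac{\wg}{p}\ \le\ C\,(c\wf)^2\,\ln^6\frac{e}{c\wf}\ ,
\]
with an absolute constant $C$. It explains why so few peaks are visible on the giant component. As a further consequence, more than $32\%$ of the states on the giant component belong to the continuous part of the spectral density, for every $c>1$. The lower bound on this fraction that follows from \cite{BSV17} tends to zero as $c\downarrow1$.

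Our starting point is the block decomposition of Salez \cite{Sa20}, whose finite counterpart is the Gallai--Edmonds type theorem of Godsil \cite{Go95}. The comparison itself rests on an interpolation between the finite clusters and the whole graph.

\section{Spectral Density and $\delta$-Peaks}

We study real symmetric $N\times N$ matrices
\begin{equation}
A_{ij}=c_{ij}K_{ij}\ ,
\label{eq:A}
\end{equation}
where $(c_{ij})$ is the adjacency matrix of an Erd\H{o}s--R\'enyi graph with edge probability $c/N$. The edge weights $K_{ij}=K_{ji}$ are i.i.d., independent of the graph, and almost surely non-zero. Their law does not depend on $N$ and is otherwise arbitrary.

The local limit is the Galton--Watson tree $\T$ with Poisson$(c)$ offspring, root $o$ and i.i.d.\ edge weights. On $\T$ the operator $A$ is almost surely essentially self-adjoint on finitely supported vectors. We recall the argument of \cite[Appendix~A]{BCC11}. Call a vertex heavy if the squared weights leading to its children sum to more than $B$. Start from the ball of radius $n$ and keep adding the children of heavy vertices. For large $B$ this branching process is subcritical, and it ends in a finite tree $t_n$. If $\psi\in\ell^2$ and $A\psi=\pm\mathrm{i}\psi$, then summing $\operatorname{Im}(\bar\psi\,A\psi)$ over $t_n$ gives $\|\psi 1_{t_n}\|^2\le\sqrt B\,\|\psi\|\,\|\psi1_{\T\setminus t_n}\|$. Hence $\psi=0$. Deleting an edge is a bounded perturbation, so every branch of $\T$ has the same property.

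The limiting spectral density $\rho$ is the expected spectral measure of $A$ at $o$ \cite{BL10,BCC11}. Splitting the expectation according to whether $\T$ is infinite or finite gives the decomposition $\rho=\rho_{\rm gc}+\rho_{\rm fc}$ of \cite{Ku16}. The two parts have masses $p$ and $q=1-p$.

Fix $\lambda\in\R$. By an \emph{eigenvector} of a weighted tree we always mean a real square-summable solution of $A\psi=\lambda\psi$, possibly zero. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\T$. The quantities of interest are
\[
w=\rho(\{\lambda\})=\E\,\Pi_{oo}\ ,\qquad \wg=\rho_{\rm gc}(\{\lambda\})\ ,\qquad \wf=\rho_{\rm fc}(\{\lambda\})\ .
\]
We say that there is a peak at $\lambda$ if $w>0$.

For $c>1$ we shall use the classical duality of branching processes. One has
\begin{equation}
q=e^{-cp}\ ,\qquad c_*:=cq<1\ ,\qquad \tau:=ce^{-c}=c_*e^{-c_*}\ ,
\label{eq:dual}
\end{equation}
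and $\T$ conditioned to be finite is the Poisson$(c_*)$ tree with the same law of edge weights.

\section{Cavity Analysis}
\label{sec:cav}

In this section $c>0$ is arbitrary. We first go through the argument of \cite{Sa20}, because we need it with edge weights and with a slightly stronger finiteness statement.

For neighbours $i,j$, let $\T_j^{(i)}$ be the branch containing $j$ after $i$ has been removed. We call $j$ \emph{resonant for $i$} if this branch has an eigenvector that is non-zero at $j$. Let $S=\{i:\Pi_{ii}>0\}$ be the set of vertices at which some eigenvector of $\T$ is non-zero. Let $\partial S$ be the set of vertices outside $S$ with a neighbour in $S$. The next lemma holds for finite trees as well.

\begin{lemma}
\label{le:res}
\begin{enumerate}
\item[(a)] If $j$ is resonant for $i$, then every $\psi\in\ell^2$ that satisfies the eigenvalue equation of $\T$ at all vertices of $\T_j^{(i)}$ has $\psi_i=0$.
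\item[(b)] If an eigenvector has $\psi_i=0\ne\psi_j$ for a neighbour $j$ of $i$, then $j$ and at least one other neighbour are resonant for $i$.
\item[(c)] We have $i\in\partial S$ if and only if at least two neighbours are resonant for $i$. These are then exactly its neighbours in $S$, and the restrictions of the eigenvectors of $\T$ to any branch $\T_j^{(i)}$ are exactly the eigenvectors of that branch.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A'$ be the operator of the branch, and $\phi$ an eigenvector of it with $\phi_j\neq0$. On the branch, $(\lambda-A')\psi=K_{ij}\psi_i\,e_j$. Pairing with $\phi$ and using self-adjointness gives $K_{ij}\psi_i\phi_j=0$.

(b) Since $\psi_i=0$, the restriction of $\psi$ to each branch at $i$ is an eigenvector. The equation at $i$ reads $\sum_lK_{il}\psi_l=0$, so $\psi_l\ne0$ for a second neighbour $l$.

(c) If $i\notin S$, then by (b) every neighbour in $S$ is resonant for $i$, and is not the only resonant one. Conversely, suppose that two neighbours are resonant. Then $i\notin S$ by (a), so eigenvectors restrict to eigenvectors of the branches. Any eigenvector of one branch extends to $\T$: add the multiple of an eigenvector of another, resonant, branch that makes the equation at $i$ hold. In particular the resonant neighbours lie in $S$.
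\end{proof}

The connected components of $S$ are called \emph{blocks}, and $B_o$ is the block of $o$. Two vertices of $S$ are \emph{linked} if they are adjacent, or if they are the only two neighbours in $S$ of a vertex of $\partial S$.

\begin{lemma}
\label{le:mtp}
Almost surely the graph of links has only finite components. Moreover,
\begin{equation}
w=\E\big[\,|B_o|^{-1};\ o\in S\,\big]-\Prob(o\in\partial S)\ .
\label{eq:salez}
\end{equation}
\end{lemma}

\begin{proof}
For $j\in S$ consider the unit vector $\phi^j=\Pi e_j/\sqrt{\Pi_{jj}}$. For a neighbour $i$ of $j$, let $m(j,i)$ be the squared norm of $\phi^j$ on $\T_i^{(j)}$. Then
\begin{equation}
\Pi_{jj}+\sum_{i\sim j}m(j,i)=1\ .
\label{eq:out}
\end{equation}
Suppose that $i\in S$. By Lemma~\ref{le:res}(a,b), no eigenvector vanishes at exactly one of $i,j$. Hence $\phi^i=\pm\phi^j$, and $m(i,j)+m(j,i)=1$.

Suppose that $i\in\partial S$, and let $\Pi'$ be the eigenprojection of $\T\setminus\{i\}$. Put
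\[
\chi=\sum_{j\sim i}K_{ij}\Pi'e_j\ ,\qquad \alpha_j=K_{ij}^2\Pi'_{jj}\ ,\qquad \alpha=\sum_{j\sim i}\alpha_j=\|\chi\|^2\ .
\]
The eigenvectors of $\T$ are the vectors in the range of $\Pi'$ that are orthogonal to $\chi$, so $\Pi=\Pi'-\chi\chi^{T}/\alpha$. Thus $\Pi_{jj}=\Pi'_{jj}(\alpha-\alpha_j)/\alpha$, while $\Pi e_j$ has squared norm $\alpha_j\Pi'_{jj}(\alpha-\alpha_j)/\alpha^2$ on $\T_i^{(j)}$. Hence $m(j,i)=\alpha_j/\alpha$, and these numbers sum to $1$ over the neighbours $j\in S$ of $i$.

Each link therefore comes with two of the numbers $m$, one from each end, whose sum is $1$. Let $S_\infty$ be the union of the infinite components of the graph of links. The mass transport principle \cite{AL07} and (\ref{eq:out}) give
\[
\E[\text{number of links at }o;\ o\in S_\infty]\le 2\,\E[1-\Pi_{oo};\ o\in S_\infty]\ .
\]
An infinite connected unimodular random graph has mean degree at least $2$ \cite[Theorem~6.1]{AL07}. Since $\Pi_{oo}>0$ on $S$, this forces $S_\infty=\emptyset$ almost surely.

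Mass transport applied to all terms of (\ref{eq:out}) gives
\[
w=\E\big[1-\tfrac12\deg_S(o);\ o\in S\big]-\Prob(o\in\partial S)\ .
\]
A block is a finite tree, so $1-\frac12\deg_S$ sums to $1$ over it. One more mass transport, within blocks, gives (\ref{eq:salez}).
\end{proof}

\subsection{Averaging over the Ensemble}

We now orient trees away from the root. A vertex is \emph{resonant} if the tree formed by it and its descendants has an eigenvector that is non-zero at it. A vertex is a \emph{node} if it has a resonant child. By Lemma~\ref{le:res}(a), a node is never resonant.

A finite weighted tree is \emph{prime} if it has an eigenvector without zeros. A finite rooted weighted tree is \emph{admissible} if no vertex other than the root is resonant in it. By Lemma~\ref{le:res}(a,b), a rooted tree is prime if and only if it is admissible and its root is resonant. Finally, a finite subtree $t\ni o$ of $\T$ is \emph{enclosed} if all vertices outside $t$ and adjacent to it are nodes.

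\begin{lemma}
\label{le:enc}
At most one enclosed subtree is admissible, and if there is one then $o$ is not a node. There is an enclosed prime subtree if and only if $o\in S$, and it is then $B_o$.
\end{lemma}

\begin{proof}
Let $t$ be enclosed. Eigenvectors of $\T$ vanish at nodes, so they restrict to eigenvectors of $t$. Conversely, an eigenvector of $t$ extends to $\T$: at each adjacent node, use an eigenvector of a resonant child to satisfy the equation there. The same argument applies below any vertex of $t$. Hence a vertex of $t$ is resonant in $t$ if and only if it is resonant in $\T$.

If $t$ is also admissible, it follows that $t$ contains no node. So $t$ is the component of $o$ among the vertices that are not nodes, which proves the first claim. If $t$ is prime, then $o\in S$. If $o\in S$, then $B_o$ is finite by Lemma~\ref{le:mtp} and enclosed by Lemma~\ref{le:res}(c). It is prime because $\phi^j=\pm\phi^o$ for all $j\in B_o$.
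\end{proof}

Let $\Lambda_r$ be the measure that gives mass $r^k/k!$ to each rooted tree on $\{1,\dots,k\}$, for all $k\geq 1$, and equips it with i.i.d.\ edge weights. Let $k!\,\pi_k$ be the expected number of prime unrooted trees on $\{1,\dots,k\}$. Define
\[
P(r)=\sum_k\pi_kr^k\ ,\qquad F(r)=\sum_kk\,\pi_kr^k\ ,\qquad G(r)=\sum_kk^2\pi_kr^k\ .
\]
Thus $F(r)=\Lambda_r(\text{prime})$. Put also $V(r)=\Lambda_r(\text{admissible})$. An admissible tree is a root carrying a set of admissible trees with non-resonant roots. Therefore, wherever $V$ is finite,
\begin{equation}
V(r)=r\,e^{V(r)-F(r)}\ .
\label{eq:V}
\end{equation}
If $\lambda\ne0$ then $\pi_1=0$. If $\lambda=0$, eigenvectors vanish next to every leaf, so only the single vertex is prime and $P=F=G=r$.

\begin{proposition}
\label{pr:av}
Put $u=c\,\Prob(o\in S)$, $v=ce^{-u}$, $z=ce^{-v}$ and $g(x)=1-(1+x)e^{-x}$. Then
\begin{equation}
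u=F(z)\ ,\qquad cw=P(z)-c\,g(u)\ ,
\label{eq:w}
\end{equation}
and
\begin{equation}
G(z)\le V(z)\le\min\{1,v\}\ ,\qquad v\,G(z)\le1\ .
\label{eq:stab}
\end{equation}
\end{proposition}

\begin{proof}
The number of resonant children of a vertex is Poisson$(u)$. So the number of its children that are not nodes is Poisson$(v)$. The expected number of subtrees $t\ni o$ of a given rooted shape with $k$ vertices is $c^{k-1}/|\mathrm{Aut}\,t|$. By the Mecke formula for Poisson processes, the remaining children of the vertices of $t$ are again independent Poisson families of independent trees. Enclosure thus costs a factor $e^{-vk}$. Hence, for any property of finite rooted weighted trees,
\[
c\,\E\,\#\{\text{enclosed }t\text{ with the property}\}=\Lambda_z(\text{the property})\ .
\]
Lemma~\ref{le:enc} now gives $u=F(z)$, $V(z)\le v$ and $c\,\E[|B_o|^{-1};o\in S]=P(z)$. Lemma~\ref{le:res}(c) gives $\Prob(o\in\partial S)=g(u)$. This proves (\ref{eq:w}).

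Next we show $vG(z)\le1$, for which we may assume $u>0$. Condition on $o\in S$ and on $B_o$. The number of nodes adjacent to $B_o$ with exactly one resonant child is Poisson with mean $|B_o|\,cue^{-u}=|B_o|\,uv$. Each such child is linked to a vertex of $B_o$. The subtrees of these children are independent copies of $\T$ conditioned on $o\in S$. By Lemma~\ref{le:res}(c), their links are links of $\T$. Iterating, we find a Galton--Watson process inside the link component of $o$, with mean offspring
\[
uv\,\E\big[\,|B_o|\ \big|\ o\in S\big]=v\,G(z)\ .
\]
It dies out by Lemma~\ref{le:mtp}, so $vG(z)\le1$.

Differentiating (\ref{eq:V}) gives, for $0<r<z$,
\begin{equation}
rV'\,(1-V)=V\,(1-G)\ .
\label{eq:dV}
\end{equation}
If $V(z)>1$, then $v>1$, so $G<1$ on $(0,z]$. By (\ref{eq:dV}) this implies $V<1$ on $(0,z)$, contradicting continuity. Hence $V(z)\le1$. Prime trees are admissible, so $rV'\ge G$. Then (\ref{eq:dV}) gives $G(1-V)\le V(1-G)$, that is, $G\le V$. Let $r\uparrow z$.
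\end{proof}

\section{Interpolating between Finite Clusters and the Whole Graph}

From now on $c>1$ and there is a peak at $\lambda$, so that $u>0$. Notice that $z=\tau e^{c(1-e^{-u})}$, and that $c$ and $c_*$ have the same $\tau$. We keep $\tau$ fixed and let the remaining occurrence of $c$ vary.

\begin{proposition}
\label{pr:int}
For $0\le b\le c$ the equations
\begin{equation}
z_b=\tau\,e^{b(1-e^{-u_b})}\ ,\qquad u_b=F(z_b)
\label{eq:ub}
\end{equation}
have a unique solution with $0<z_b\le z$. It is continuous and increasing in $b$. The function $M(b)=P(z_b)-b\,g(u_b)$ satisfies $M(c)=cw$, $M(c_*)=c\wf$ and
\begin{equation}
M(b)=\max_{0\le x\le u}\Big[P\big(\tau e^{b(1-e^{-x})}\big)-b\,g(x)\Big]\ .
\label{eq:var}
\end{equation}
Moreover $M'(b)=h(u_b)$ for $0<b<c$, where $h(x)=x-1+e^{-x}$. Consequently
\begin{equation}
\wg=\frac1c\int_{c_*}^{c}h(u_b)\,\rd b\ .
\label{eq:int}
\end{equation}
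\end{proposition}

\begin{proof}
We look for zeros of $\Xi_b(r)=\ln(r/\tau)-b(1-e^{-F(r)})$. On $(0,z)$ we have $0<G<1$ and $rG'\ge G$. So $r\,(Ge^{-F})'=(rG'-G^2)e^{-F}>0$. By (\ref{eq:stab}),
\[
r\,\Xi_b'(r)=1-b\,G(r)e^{-F(r)}>1-vG(z)\ge0\ .
\]
Since $\Xi_b(\tau)\le0\le\Xi_b(z)$, there is exactly one zero $z_b$ in $(0,z]$. It increases continuously from $z_0=\tau$ to $z_c=z$. It is differentiable for $b<c$, with
\begin{equation}
\frac{\rd u_b}{\rd b}=\frac{(1-e^{-u_b})\,G(z_b)}{1-b\,G(z_b)e^{-u_b}}\ .
\label{eq:du}
\end{equation}
Equation (\ref{eq:w}) says that $M(c)=cw$.

Now apply Proposition~\ref{pr:av} to the Poisson$(c_*)$ tree. By duality, its value of $u$ is $ca$, where
\begin{equation}
a=\Prob(o\in S,\ \T\text{ finite})\ .
\label{eq:a}
\end{equation}
Since $ca\le u$, its value of $z$ is $\tau e^{c_*(1-e^{-ca})}\le z$. These values solve (\ref{eq:ub}) with $b=c_*$. By uniqueness $u_{c_*}=ca$, and $M(c_*)=c_*\,\wf/q=c\wf$.

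For $b>0$, the $x$-derivative of the bracket in (\ref{eq:var}) is $be^{-x}(F(r)-x)$, where $r=\tau e^{b(1-e^{-x})}\le z$. As $\Xi_b(r)=b(e^{-F(r)}-e^{-x})$, the derivative is positive for $x<u_b$ and negative for $x>u_b$. This proves (\ref{eq:var}), which is trivial for $b=0$. By stationarity, $M'(b)=u_b(1-e^{-u_b})-g(u_b)=h(u_b)$.
\end{proof}

The function $h(x)$ is the mean of $(n-1)_+$ for a Poisson$(x)$ variable $n$. It counts the independent ways in which $n$ resonant branches can cancel at a common vertex. Such cancellations are the familiar source of peaks on an infinite cluster \cite{KE72,BG01}; see \cite{KP26} for a recent study in a different model.

At $\lambda=0$, Proposition~\ref{pr:int} gives $cw=M_0(c)$ and $c\wf=M_0(c_*)$, where
\[
M_0(c)=u+v+uv-c\ ,\qquad v=ce^{-u}\ ,
\]
and $u$ is the smallest positive solution of $u=c\exp(-ce^{-u})$. This is the formula of \cite{KS81,BLS11}, and it does not involve the edge weights. The share of the giant component in the peak at zero is thus
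\[
s_0(c)=1-M_0(c_*)/M_0(c)\ .
\]

\begin{theorem}
\label{th:share}
Consider the matrices (\ref{eq:A}) with $c>1$ and any law of non-zero real edge weights. Every peak satisfies
\[
\frac{\wg}{w}<\min\{p,\ 0.41\}\ ,\qquad\text{and}\qquad \frac{\wg}{w}<\frac13\quad\text{if }\lambda\ne0\ .
\]
For each law of the edge weights, the supremum of $\wg/w$ over all peaks and all $c>1$ equals $s^*=\sup_{c>1}s_0(c)$, and $0.373<s^*<0.41$.
\end{theorem}

\begin{proof}
The numbers $\pi_kz^k/P(z)$ form a probability distribution with mean $u/P(z)$. Jensen's inequality gives
\begin{equation}
P(ze^{-\sigma})\ge P(z)\,e^{-\sigma u/P(z)}\qquad(\sigma\ge0)\ .
\label{eq:jensen}
\end{equation}
Put
\[
\xi=\frac{c\,u(1-e^{-u})}{P(z)}\ ,\qquad \theta(u)=\frac{g(u)}{u(1-e^{-u})}=\frac1u-\frac1{e^u-1}\ .
\]
Then $M(c)=P(z)(1-\theta\xi)$. Since $M$ is increasing, $M(c_*)\ge M(0)=P(\tau)$, and $P(\tau)\ge P(z)e^{-\xi}$ by (\ref{eq:jensen}). Maximizing over $\xi$ gives
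\begin{equation}
\frac{w}{\wf}\le(1-\theta\xi)\,e^{\xi}\le\theta\,e^{1/\theta-1}\ .
\label{eq:ratio}
\end{equation}
The right side decreases in $\theta\in(0,1)$. Also $\theta'(u)=(2\sinh\frac u2)^{-2}-u^{-2}<0$.

By (\ref{eq:stab}) we have $u\le G(z)\le1$. So $\theta\ge\theta(1)>0.418$, and $w/\wf<1.69$. This gives $\wg/w<0.409$. If $\lambda\ne0$, then $\pi_1=0$, so $2u\le G(z)\le1$. Now $\theta\ge\theta(\frac12)>0.458$, and $w/\wf<3/2$. This gives $\wg/w<1/3$.

To compare with $p$, take $b=c_*$ and $x=u$ in (\ref{eq:var}). By (\ref{eq:jensen}), $M(c_*)\ge P(z)e^{-p\xi}-c_*g(u)$. On the other hand $qM(c)=qP(z)-c_*g(u)$, and $q=e^{-pc}$. Therefore
\begin{equation}
M(c_*)-qM(c)\ge P(z)\,\big(e^{-p\xi}-e^{-pc}\big)\ .
\label{eq:gap}
\end{equation}
By Cauchy--Schwarz, $u^2\le P(z)G(z)\le P(z)$, so $\xi<c$. Hence $\wf>qw$, that is, $\wg<pw$.

Finally, for $c=2.4$ one has $c_*=0.29137$, $M_0(c)=0.3586$ and $M_0(c_*)=0.2245$ to the digits shown. Thus $s_0(2.4)>0.373>1/3$, and the supremum is governed by $\lambda=0$.
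\end{proof}

\section{Small Peaks}

For a small peak we shall show that $u_b$ is almost constant in (\ref{eq:int}). This requires that large prime trees be rare, uniformly in all parameters. Below, $C$ denotes an absolute constant that may change from line to line, and $L(x)=\ln(e/x)$ for $0<x\le1$.

We begin with a non-amenability estimate in the spirit of Kesten \cite{Ke59}. The device of changing the absolute value comes from Tits \cite{Ti72}. Far more general uniform estimates are due to Breuillard \cite{Br08}, but our case has a short direct proof. We work in $\ell^2(\R\cup\{\infty\})$ with counting measure, on which M\"obius maps act unitarily. Let $U_d$ be translation by $d$, and put $R_d=\frac12(1+U_d)$.

\begin{lemma}
\label{le:gap}
There is an absolute constant $\gamma_0<1$ such that $\|R_{d'}JR_d\|\le\gamma_0$ for all real $d,d',\kappa\ne0$, where $J$ is induced by $x\mapsto\kappa/x$.
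\end{lemma}

\begin{proof}
Rescaling the variable before and after $J$, we may assume that $\kappa=1$ and $|d|=|d'|$. Since $R_{-d}=U_{-d}R_d$, we may take $d'=d$.

We first find a set $D\subset\R$ and $n\in\{1,5\}$ such that $D\cup1/D=\R\cup\{\infty\}$, and such that $D$, $D+nd$, $D+2nd$ are disjoint. If $2d$ is an algebraic integer, one of its conjugates has modulus at least $1$. Choose a field embedding $\iota:\R\to\mathbb C$ with $|\iota(2d)|\ge1$, and take $D=\{x:|\iota(x)|\le1\}$ and $n=5$. Otherwise some valuation ring $D$ of $\R$ omits $2d$ \cite[Corollary~5.22]{AM69}. It then omits $d$ as well, and we take $n=1$.

Suppose that $\|f\|=1$ and $\|R_dJR_df\|^2\ge1-\varepsilon^2$. Put $f_1=R_df$ and $f_2=Jf_1$. Apply the identity $\|R_d\phi\|^2=\|\phi\|^2-\frac14\|\phi-U_d\phi\|^2$ to $f$ and to $f_2$. As $R_d$ is a contraction that commutes with $U_d$, we get
\[
\|f_l-U_df_l\|\le2\varepsilon\quad(l=1,2)\ ,\qquad \|f_1\|^2\ge1-\varepsilon^2\ .
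\]
On one of the three disjoint translates of $D$, the norm of $f_l$ is at most $1/\sqrt3$. That translate is at most ten steps from $D$, so $\|f_l1_D\|\le1/\sqrt3+20\varepsilon$. Hence
\[
1-\varepsilon^2\le\|f_11_D\|^2+\|f_21_D\|^2\le2\big(1/\sqrt3+20\varepsilon\big)^2\ .
\]
This is false for $\varepsilon=1/200$.
\end{proof}

\begin{lemma}
\label{le:mom}
For $0<r\le z$ we have
\begin{equation}
G(r)\le C\,F(r)\,L(F(r))^3\ ,\qquad F(r)\le C\,P(r)\,L(P(r))^3\ .
\label{eq:mom}
\end{equation}
\end{lemma}

\begin{proof}
The case $\lambda=0$ is trivial, so let $\lambda\ne0$. Write $V=V(z)$.

Mark an ordered tuple of vertices in an admissible tree. The paths from the root to the marks form a \emph{skeleton}, which has no non-trivial automorphism fixing the root and the marks. Every tree hanging from the skeleton is admissible with a non-resonant root. For a given skeleton with $m$ vertices, the total $\Lambda_z$-mass of all ways of hanging such trees from it is
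\begin{equation}
\big(ze^{V-F(z)}\big)^m=V^m\le1\ .
\label{eq:skel}
\end{equation}
After normalization, the hanging trees form independent Poisson processes, one for each skeleton vertex. Single vertices occur in them at rate $z$.

\emph{Step 1: the mass of prime trees with at least $H$ generations is at most $C\gamma^H$, for an absolute $\gamma<1$.} Mark a vertex in the $H$th generation. The skeleton is a path, which we number $1,\dots,H$ from the mark to the root. Let $K_n$ be the weight of its edge $\{n,n+1\}$. If $z\le1/(2e)$, then $V\le ez\le1/2$, and (\ref{eq:skel}) proves the claim. So assume $z>1/(2e)$.

A hanging tree $t$ has no resonant vertex. Hence $\lambda$ is not an eigenvalue of $t$, since a highest vertex in the support of an eigenvector would be resonant. Let $\Sigma_n$ be the sum, over the trees hanging from vertex $n$, of $K^2(\lambda-A_t)^{-1}_{\rm root,root}$, where $K$ is the weight of the connecting edge. Consider the cavity recursion on $\R\cup\{\infty\}$,
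\[
X_1=\lambda-\Sigma_1\ ,\qquad X_n=\lambda-\Sigma_n-K_{n-1}^2/X_{n-1}\ .
\]
If the whole tree has an eigenvector $\psi$ without zeros, then $X_n=K_n\psi_{n+1}/\psi_n$ for $n<H$, and $X_H=0$. By (\ref{eq:skel}) it suffices to bound $\Prob(X_H=0)$.

Generate the single vertices hanging from vertex $n$ as Poisson$(2z)$ candidates, each kept according to a fair coin. Call $n$ good if it has a candidate. These events are independent and have probability greater than $0.3$. Condition on everything except the coin of the first candidate at each good vertex. The conditional law of $X_H$ is
\[
Q_HJ_{H-1}Q_{H-1}\cdots J_1Q_1\,\delta_0\ .
\]
Here $J_n$ is induced by $x\mapsto-K_n^2/x$. The operator $Q_n$ is a translation, multiplied at a good vertex by some $R_d$ with $d=-K^2/\lambda\ne0$. All factors are contractions. Translations commute, so Lemma~\ref{le:gap} gives $\|Q_{2l}J_{2l-1}Q_{2l-1}\|\le\gamma_0$ whenever $2l-1$ and $2l$ are both good. A point probability is bounded by the $\ell^2$ norm of the law. Therefore
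\[
\Prob(X_H=0)\le\big(1-0.09\,(1-\gamma_0)\big)^{\lfloor H/2\rfloor}\ .
\]

\emph{Step 2: moments.} Consider skeletons with $n$ marks and at most $H$ generations. The path to the $j$th mark leaves the earlier paths at one of at most $jH$ vertices, and continues for one of at most $H$ lengths. So there are at most $n!\,H^{2n}$ skeletons. By (\ref{eq:skel}), this number bounds $\int|t|^n\,\rd\Lambda_z$ over admissible trees with at most $H$ generations. Now sort the prime trees by their number of generations. Cauchy--Schwarz and Step~1 give, for $n\ge1$ and $r\le z$,
\[
\sum_kk^{n+1}\pi_kr^k\le\sum_{H\ge1}\big(C\gamma^H\big)^{1/2}\big((2n)!\,H^{4n}\big)^{1/2}\le(Cn^3)^n\ .
\]
H\"older's inequality yields $G\le Cn^3F^{1-1/n}$ and $F\le Cn^3P^{1-1/n}$. Since $P\le F\le1$, we may choose $n=\lceil L(F)\rceil$ and $n=\lceil L(P)\rceil$, respectively. This proves (\ref{eq:mom}).
\end{proof}

Recall the number $a$ of (\ref{eq:a}). It is the fraction of all vertices that lie in a finite cluster and in the support of an eigenvector with eigenvalue $\lambda$.

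\begin{theorem}
\label{th:square}
Consider the matrices (\ref{eq:A}) with $c>1$ and any law of non-zero real edge weights. Every peak satisfies
\begin{equation}
\wg=\tfrac12\,p\,(ca)^2\,\Big[1+O\big(ca\,L(ca)^4\big)\Big]
\label{eq:sq1}
\end{equation}
and
\begin{equation}
\tfrac13\,(c\wf)^2\le\frac{\wg}{p}\le C\,(c\wf)^2\,L(c\wf)^6\ .
\label{eq:sq2}
\end{equation}
The constant $C$ and the constant implied in (\ref{eq:sq1}) are absolute.
\end{theorem}

\begin{proof}
Put $x=ca=u_{c_*}$, so that $0<x\le c_*<1$. Since $c-c_*=cp$ and $u_b$ increases, (\ref{eq:int}) gives
\begin{equation}
\tfrac12x^2-\tfrac16x^3\le h(x)\le\wg/p\le h(u)\le\tfrac12u^2\ .
\label{eq:sand}
\end{equation}
By (\ref{eq:dual}), $c/2\le c-\ln c=c_*-\ln c_*\le L(x)$. As long as $x\le u_b\le2x$, Lemma~\ref{le:mom} therefore gives
\[
c\,G(z_b)\le\delta:=C\,x\,L(x)^4\ .
\]
Suppose that $\delta\le1/4$. In this range of $b$, (\ref{eq:du}) gives $\rd\ln u_b/\rd b\le4\delta/(3c)$. Thus $u_b\le xe^{4\delta/3}<2x$, and by continuity the bound persists up to $b=c$. If instead $\delta>1/4$, then $x$ exceeds an absolute positive constant, while $u\le1$. In both cases $u\le x(1+C\delta)$. As $\delta$ is bounded, (\ref{eq:sq1}) follows from (\ref{eq:sand}).

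Write $P_*=P(z_{c_*})$. We have $c_*g(x)\le x^2/2\le P_*G(z_{c_*})/2\le P_*/2$. Hence
\[
P_*/2\le c\wf\le P_*\le x\ .
\]
With (\ref{eq:mom}) this gives $c\wf\le x\le C\,c\wf\,L(c\wf)^3$. Since $x^2/3\le\wg/p\le Cx^2$, we obtain (\ref{eq:sq2}).
\end{proof}

\section{Results and Discussion}

Both theorems hold uniformly in $\lambda$, so they can be applied to all peaks together. Let
\[
f=\frac1p\sum_\lambda\wg(\lambda)
\]
be the fraction of the states on the giant component that lie in peaks. Let $\Omega=0.5671\ldots$ be the solution of $\Omega e^\Omega=1$.

\begin{corollary}
For every $c>1$ and every law of non-zero real edge weights, the following hold.
\begin{enumerate}
\item[(a)] The continuous part of $\rho_{\rm gc}/p$ has mass $1-f\ge\Omega^2>0.32$.
\item[(b)] The $n$th heaviest peak of $\rho_{\rm gc}/p$ has weight at most $Cn^{-2}\ln^6(en)$.
\end{enumerate}
\end{corollary}

\begin{proof}
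(a) We have $\sum_\lambda\wf/q\le1$, and $\wf/q\ge\wg/p$ for every $\lambda$ by Theorem~\ref{th:share}. So $1-f$ is at least the value at $\lambda=0$ of
\[
\frac{\wf}q-\frac{\wg}p=\frac{M(c_*)-qM(c)}{cpq}\ .
\]
At $\lambda=0$ we have $P(z)=ce^{-v}$ and $\xi=c-v$. Then (\ref{eq:gap}) gives
\[
1-f\ge\big(e^{-qv}-e^{-v}\big)/p\ .
\]
By (\ref{eq:stab}), $ce^{-v}=G(z)\le v$, so $\Omega\le v\le c$. As a function of $v$, the last bound first increases and then decreases. It therefore suffices to check the two end points. At $v=\Omega$ it is at least $\Omega e^{-\Omega}=\Omega^2$. At $v=c$ it equals $e^{-c_*}>1/e>\Omega^2$.

(b) Since $\sum_\lambda c\wf\le c_*<1$, fewer than $n$ peaks have $c\wf\ge1/n$. Apply (\ref{eq:sq2}) to the others.
\end{proof}

Numerical evaluation of the explicit function $s_0$ gives $s^*\simeq0.374$, reached near $c\simeq2.43$. At that point the giant component contains about $88\%$ of the vertices.

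The square law takes a simple form at large mean degree. Fix $\lambda$ and the law of the edge weights, and let $k$ be the least index with $\pi_k>0$. As $c\to\infty$ we have $z_{c_*}\to0$, so $a/\wf\to k$, and (\ref{eq:sq1}) becomes
\[
\wg\sim\tfrac12\,(k\,c\,\wf)^2\ .
\]
For every $c>1$ we have $ca\ge kP_*\ge kc\wf$, and hence $\wg/p\ge\frac13(kc\wf)^2$. For unit edge weights $k$ is unbounded as $\lambda$ varies. The logarithmic factor in (\ref{eq:sq2}) can therefore not be replaced by a constant, although we do not claim that its exponent is optimal.

As an illustration we return to the example of \cite{Ku16}, with $c=2$ and constant edge weights, which we scale to $1$. Replacing $F$ by a partial sum can only lower the smallest solution of (\ref{eq:ub}). So (\ref{eq:int}) gives lower bounds from finitely many trees. Those with at most four vertices give the following rounded values.
\begin{center}
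\begin{tabular}{c|ccccc}
$\lambda$ & $0$ & $\pm1$ & $\pm\sqrt2$ & $(\pm1\pm\sqrt5)/2$ & $\pm\sqrt3$\\ \hline
part of $F$ kept & $r$ & $r^2$ & $\frac32r^3$ & $2r^4$ & $\frac23r^4$\\
contribution to $f$ & $0.09188$ & $0.00823$ & $0.00112$ & $0.00026$ & $0.00001$
\end{tabular}
\end{center}
The sum is $0.1015$. The numerical estimate in \cite{Ku16} for the fraction of all localized states on the giant component is $0.1020$, so these eleven peaks account for nearly all of it. In the other direction, Theorem~\ref{th:share} gives $pf\le\wg(0)+\frac12(q-\wf(0))$, and hence $f<0.130$.

In summary, the finite clusters dominate every $\delta$-peak of a weighted Erd\H{o}s--R\'enyi spectrum, and a small peak is of second order on the giant component. These statements concern the spectral density only. States in its continuous part may still be Anderson localized, and we make no claim about them.

Theorem~\ref{th:share} cannot extend to all degree distributions, because there are leafless Galton--Watson trees with a peak at zero \cite{BLS11}. It would be interesting to know for which distributions the finite clusters keep their majority. We also leave open whether $\lambda=0$ maximizes the share of the giant component at each fixed $c$, and whether $f$ decreases with $c$.

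\begin{thebibliography}{99}
\bibitem{BG01} M.~Bauer and O.~Golinelli, Random incidence matrices: moments of the spectral density, J.\ Stat.\ Phys.\ \textbf{103}, 301 (2001).
\bibitem{Sa15} J.~Salez, Every totally real algebraic integer is a tree eigenvalue, J.\ Combin.\ Theory B \textbf{111}, 249 (2015).
\bibitem{BLS11} C.~Bordenave, M.~Lelarge and J.~Salez, The rank of diluted random graphs, Ann.\ Probab.\ \textbf{39}, 1097 (2011).
\bibitem{Sa20} J.~Salez, Spectral atoms of unimodular random trees, J.\ Eur.\ Math.\ Soc.\ \textbf{22}, 345 (2020).
\bibitem{BSV17} C.~Bordenave, A.~Sen and B.~Vir\'ag, Mean quantum percolation, J.\ Eur.\ Math.\ Soc.\ \textbf{19}, 3679 (2017).
\bibitem{Ku16} R.~K\"uhn, Disentangling giant component and finite cluster contributions in sparse matrix spectra, arXiv:1601.04690 (2016).
\bibitem{Go95} C.~D.~Godsil, Algebraic matching theory, Electron.\ J.\ Combin.\ \textbf{2}, R8 (1995).
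\bibitem{BCC11} C.~Bordenave, P.~Caputo and D.~Chafa\"{\i}, Spectrum of large random reversible Markov chains: heavy-tailed weights on the complete graph, Ann.\ Probab.\ \textbf{39}, 1544 (2011).
\bibitem{BL10} C.~Bordenave and M.~Lelarge, Resolvent of large random graphs, Random Struct.\ Algorithms \textbf{37}, 332 (2010).
\bibitem{AL07} D.~Aldous and R.~Lyons, Processes on unimodular random networks, Electron.\ J.\ Probab.\ \textbf{12}, 1454 (2007).
\bibitem{KE72} S.~Kirkpatrick and T.~P.~Eggarter, Localized states of a binary alloy, Phys.\ Rev.\ B \textbf{6}, 3598 (1972).
\bibitem{KP26} A.~Knowles and S.~Polzer, Density of states of randomly sprinkled graphs, arXiv:2609.17348 (2026).
\bibitem{KS81} R.~M.~Karp and M.~Sipser, Maximum matchings in sparse random graphs, Proc.\ 22nd IEEE Symposium on Foundations of Computer Science, 364 (1981).
\bibitem{Ke59} H.~Kesten, Symmetric random walks on groups, Trans.\ Amer.\ Math.\ Soc.\ \textbf{92}, 336 (1959).
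\bibitem{Ti72} J.~Tits, Free subgroups in linear groups, J.\ Algebra \textbf{20}, 250 (1972).
\bibitem{Br08} E.~Breuillard, A strong Tits alternative, arXiv:0804.1395 (2008).
\bibitem{AM69} M.~F.~Atiyah and I.~G.~Macdonald, \emph{Introduction to Commutative Algebra} (Addison-Wesley, 1969).
\end{thebibliography}
\end{document}
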